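# EXPONENTIAL ACCELERATION OF SPLIT-COMPLEX BACKPROPAGATION BY A MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The split-complex backpropagation algorithm with momentum (SCBPM) of Zhang and Wu gives the real and imaginary parts of each weight vector separate momentum factors. We prove that this can shorten learning exponentially. On an explicit problem with $L$ inputs, SCBPM trains a network with one hidden layer to nearly optimal error, monotonically and in polynomial time. At the same gradient precision, every fully connected network with the usual symmetric initialization needs $2^{L-O(\log L)}$ steps if it is trained with no momentum, ordinary momentum or Adam. With two hidden layers, SCBPM learns a general class of widely linear models in polynomial time.

Key words: *Complex-valued neural networks, split-complex backpropagation, momentum, convergence rate, lower bound*

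## 1. Introduction

Complex-valued neural networks are often trained by split-complex backpropagation (BP), in which a real activation function acts separately on real and imaginary parts [1]. Zhang and Wu [2] studied this algorithm with a momentum (SCBPM), applying the adaptive rule of [3] separately to the two parts of each weight vector. For small learning rates and bounded output weights, they proved that the error decreases and the gradient tends to zero. These conclusions also hold without the momentum, and they do not determine the error finally reached. The reason for adding the momentum, faster learning, was left unproved.

The classical gain from a momentum is a square root of the condition number, for quadratic functions [4] and for very wide networks [5]. On general smooth convex problems, the heavy-ball method does not attain even the usual accelerated rates [6, 7]. Jelassi and Li [8] showed that a momentum improves the generalization of a particular convolutional network. Work on complex networks has compared them with real ones in the kernel regime [9] and for single neurons [10].

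We show that the momentum of [2] can give an exponential gain. The comparison covers all widths, depths and learning rates of the competing methods, and we know of no earlier separation of this strength for a momentum rule. The mechanism is the identity
$$\tau^R\Delta\mathbf w^R+i\tau^I\Delta\mathbf w^I=\tfrac12(\tau^R+\tau^I)\Delta\mathbf w+\tfrac12(\tau^R-\tau^I)\overline{\Delta\mathbf w}.$$
Once the gradient has found a filter $\mathbf u$, unequal momentum factors supply its conjugate $\bar{\mathbf u}$, which may be exponentially hard for the usual methods to find. Models involving both filters are widely linear in the sense of [11].

Several of our tools are borrowed. Lower bounds from the symmetry of a training method appear in Ng [12] and Abbe and Boix-Adserà [13], whose treatment of noisy gradients we follow. Periodic targets were used in [14, 15], and the passage from learning with errors to Gaussian inputs follows [16]. Learning features in a few large steps and then fitting the output layer comes from [17, 18]. Here, however, all layers are trained throughout with constant learning rates.

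Section 2 defines the networks and the algorithm, and Section 3 states the theorems. Section 4 gives examples of their use. The proofs are in Section 5.

## 2. The Networks and the Learning Method

Superscripts $R$ and $I$ denote real and imaginary parts. Put $f=\tanh$ and $f_C(U)=f(U^R)+if(U^I)$, and define $\operatorname{sgn}_C$ in the same way. A complex random vector is *standard* if its real components are independent $N(0,1)$ variables.

For an input $\mathbf z=\mathbf x+i\mathbf y\in\mathbb C^L$, the output $O$ is given by
$$U_m=\mathbf a_m^{\mathsf T}\mathbf h+b_m,\qquad H_m=f_C(U_m),\qquad O=\sum_{m=1}^Mv_mH_m.\tag{1}$$
*Network I* has one hidden layer: $\mathbf h=\alpha\mathbf z$ for a fixed $\alpha>0$. *Network II* has two: $h_k=f_C(\mathbf w_k^{\mathsf T}\mathbf z)$ for $1\le k\le K$. The weight vectors are $\mathbf v$, the $(\mathbf a_m,b_m)$ and the $\mathbf w_k$. Together they form $\mathbf W$.

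The training set consists of $J$ independent copies of a random pair $(\mathbf z,d)$. The training error and the expected error are
$$E(\mathbf W)=\frac1{2J}\sum_{j=1}^J|O^j-d^j|^2,\qquad \mathcal E(\mathbf W)=\frac12\mathbb E|O-d|^2 .$$
Gradients are written as $\nabla_{\mathbf w}=\partial/\partial\mathbf w^R+i\,\partial/\partial\mathbf w^I$. Let $D_U(t)=f'(U^R)t^R+if'(U^I)t^I$ and $e_m=D_{U_m}(\bar v_m(O-d))$. Then
$$\begin{gathered}\nabla_{v_m}\mathcal E=\mathbb E[(O-d)\bar H_m],\qquad \nabla_{(\mathbf a_m,b_m)}\mathcal E=\mathbb E[e_m(\bar{\mathbf h},1)],\\ \nabla_{\mathbf w_k}\mathcal E=\mathbb E\Big[D_{\mathbf w_k^{\mathsf T}\mathbf z}\Big(\sum_m\bar a_{mk}e_m\Big)\bar{\mathbf z}\Big].\end{gathered}\tag{2}$$

Fix $0<s<1$. SCBPM starts with $\Delta\mathbf w^0=0$ and updates each weight vector $\mathbf w$ by
$$\begin{gathered}\Delta\mathbf w^{n+1}=\mathbf w^{n+1}-\mathbf w^n=\Psi\big(-\eta_{\mathbf w}\nabla_{\mathbf w}E(\mathbf W^n),\ \Delta\mathbf w^n\big),\\ \Psi(P,Q)=P+s\|P^R\|\frac{Q^R}{\|Q^R\|}+is\|P^I\|\frac{Q^I}{\|Q^I\|},\end{gathered}\tag{3}$$
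where $0/0=0$. This is the rule of [2] with $\tau=s\eta$.

Let $b_m^0,\chi_m\in\mathbb C$ and $\boldsymbol\omega_m\in\mathbb C^K$ be independent and standard. We use the following initial values and constant learning rates.

| Weight vector | Initial value | Learning rate |
|---|---|---|
| $\mathbf v$ | $\eta^8(\chi_m)_m$ | $\eta$ |
| $(\mathbf a_m,b_m)$, Network I | $(0,b_m^0)$ | $\eta^{-7}$ |
| $(\mathbf a_m,b_m)$, Network II | $(\eta^{-12}\boldsymbol\omega_m,b_m^0)$ | $\eta^{-7}$ |
| $\mathbf w_k$, Network II | $0$ | $\alpha\eta^{17}/\sqrt M$ |

For Network I the two rates are only a normalization. After the hidden weights are rescaled, the run is exactly that of [2], with a linear output neuron, the input $\eta^{-4}(\alpha\mathbf z,1)$ and the single learning rate $\eta/J$.

Given an integer $N\ge L$, a *polynomial choice* of parameters makes $K,1/\alpha,M,1/\eta$ and $J$ powers of $N$, with exponents depending only on $s$. The number of steps is $T=M^3/\eta$.

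## 3. Main Results

Let $\mathcal U$ be the set of vectors in $\mathbb C^L$ with all entries in $\{\pm1\pm i\}/\sqrt{2L}$. For $\mathbf u\in\mathcal U$, put
$$\xi_{\vartheta,\rho}(\mathbf z)=\operatorname{Re}\big(e^{i\vartheta}\mathbf u^{\mathsf T}(\mathbf x+i\rho\mathbf y)\big).$$
In the *gain imbalance problem*, $\mathbf z$ is standard and
$$d=1+i+\operatorname{Re}(\mathbf u^{\mathsf T}\mathbf z)+\cos\big(L\xi_{\pi/6,\rho}(\mathbf z)+\nu\big),\tag{4}$$
where $\nu\sim N(0,1)$ is independent of $\mathbf z$. Thus one unknown filter acts both on the signal and on a copy whose imaginary channel has gain $\rho$. Write $d^\star=\mathbb E[d\mid\mathbf z]$. The *excess error* of a predictor $O$ is $\mathbb E|O-d^\star|^2$.

Two definitions describe the competing methods.

- Let $A$ be a diagonal matrix with entries in $\{\pm1,\pm i\}$. Suppose that a method returns $O$ from the data $(\mathbf z,d)$ and $O_A$ from the data $(A\mathbf z,d)$. The method is *invariant* if $O_A(A\,\cdot)$ and $O$ always have the same law.
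- A *noisy gradient method* chooses at each step a real vector-valued function $\mathbf G(\mathbf z,d)$ with $\|\mathbf G\|\le B$, such as a clipped gradient. It receives $\mathbb E\mathbf G$ plus independent $N(0,\sigma^2)$ noise in each component. It may process these answers in any way.

We refer to three assumptions. In them, $\beta=\mathbb Ed$, $\mathbf q_1=\mathbb E[d\bar{\mathbf z}]$ and $\mathbf q_2=\mathbb E[\bar d\bar{\mathbf z}]$.

**(A1):** $\mathbb E\exp((\|\mathbf z\|+|d|)/N)\le2$ and $|\beta|\ge1/N$. For each unit vector $\mathbf c$, the variable $\operatorname{Re}(\mathbf c^{\mathsf T}\mathbf z)$ has a density bounded by $N$.

**(A2):** $\mathbf u=c_1\mathbf q_1+c_2\mathbf q_2$ is a unit vector, with $|c_1|,|c_2|\le N$ and $|\mathbf u^{\mathsf T}\mathbf u|\ge1/N$.

**(A3)** (learning with errors with a binary secret, cf. [16, 19, 20]): Draw $\boldsymbol\epsilon$ uniformly from $\{\pm1\}^L$. Consider independent pairs $(\mathbf t,\ \boldsymbol\epsilon^{\mathsf T}\mathbf t+\nu \bmod 2\pi)$, with $\mathbf t$ uniform on $[0,2\pi)^L$ and $\nu\sim N(0,1)$. Every polynomial-time algorithm has advantage $L^{-\omega(1)}$ in distinguishing these from uniform pairs.

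**Theorem 1** *Fix $0<s<1$ and $1<\rho<1+s$, and let $N=L$ be large. There is a polynomial choice of parameters with the following property. For every $\mathbf u\in\mathcal U$, when SCBPM trains Network I on problem (4), with probability at least $1-1/L$ there is $n^\star\le T$ such that*

*(i) $E(\mathbf W^{n+1})<E(\mathbf W^n)$ for $0\le n<n^\star$;*

*(ii) the excess error of $\mathbf W^n$ is at most $1/L$ for $n^\star\le n\le T$.*

*In contrast, fix any $\rho>1$, let $L$ be large, and draw $\mathbf u$ uniformly from $\mathcal U$. Then*

*(iii) an invariant noisy gradient method with $T'$ steps has excess error at most $1/12$ with probability at most*
$$2^{-L}+\frac B\sigma\sqrt{T'2^{-L}};$$

*(iv) under (A3), an invariant polynomial-time method that works directly on training samples has excess error at most $1/12$ with probability $L^{-\omega(1)}$.*

With a second hidden layer, neither Gaussian inputs nor a special target is needed.

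**Theorem 2** *Fix $0<s<1$ and let $N\ge L$ be large. There is a polynomial choice of parameters with the following property. For every distribution satisfying (A1) and (A2), when SCBPM trains Network II, with probability at least $1-1/N$ there is $n^\star\le T$ such that (i) holds and*
$$\mathcal E(\mathbf W^n)\le\inf_\psi\frac12\mathbb E\big|\psi(\mathbf u^{\mathsf T}\mathbf z,\bar{\mathbf u}^{\mathsf T}\mathbf z)-d\big|^2+\frac1N,\qquad n^\star\le n\le T.$$
*The infimum is over all $N$-Lipschitz functions $\psi:\mathbb C^2\to\mathbb C$ bounded by $N$.*

Conclusions (i) and (ii) and Theorem 2 remain true if every gradient is perturbed by an arbitrary vector of norm at most $\eta^9$. No bound on the weights is assumed, and only (iv) relies on a hardness assumption. The exponents we obtain are large, so the results distinguish polynomial from exponential cost but do not suggest practical settings. Our hidden-layer steps are also larger than those allowed in [2], so monotonicity needs a new proof.

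## 4. Examples

### 4.1 Invariant methods

Take any real or complex network that reads its input only through a fully connected first layer. Initialize the real components of its input weights independently from one symmetric law, independently of the other weights. Zero initial values are allowed.

Replacing $\mathbf z$ by $A\mathbf z$ is compensated by a signed permutation of the real input weights of each neuron. This permutation preserves the initial law. It also commutes with batch and stochastic BP, heavy-ball and Nesterov momentum, Adam, norm clipping and isotropic noise, and with the adaptive rule of [3] when one factor is used for each whole weight vector. All these methods are therefore invariant.

The argument fails for (3), because the permutation can exchange entries of $\mathbf w^R$ and $\mathbf w^I$. Other methods that single out real parts, for instance through unequal initial variances, also fall outside it.

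### 4.2 Comparison at equal precision

The proof of Theorem 1 shows that clipping at a large polynomial $B$, and adding noise with a small inverse polynomial $\sigma$, change the gradients by less than $\eta^9$ with high probability. Hence SCBPM solves (4) in polynomially many steps as a noisy gradient method. With the same $B$ and $\sigma$, conclusion (iii) forces every method of Section 4.1 to take $2^{L-O(\log L)}$ steps to succeed with constant probability. This includes the same network with $s=0$, or with its two momentum factors merged into one.

For odd $L$, every $\mathbf u\in\mathcal U$ satisfies $|\mathbf u^{\mathsf T}\mathbf u|\ge1/L$. Theorem 2 with $N=L^2$ then gives the same separation for Network II, for every fixed $\rho>1$ and $0<s<1$.

## 5. Proofs

We establish four lemmas and then deduce the theorems.

We choose $1/r,K,1/\alpha,M,1/\eta,J$ in this order, where $r$ is an auxiliary mesh size. Each is a sufficiently large power of $N$ in terms of the preceding ones. The letters $c,C$ denote positive constants. We write $O_*(t)$ for a quantity bounded by $M^Ct$, with $C$ independent of the choice of $\eta$. An event is *likely* if it fails with probability $o(1/N)$.

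Let $\mathcal B=\{\|\mathbf z\|+|d|\le N^2\}$. By (A1), its complement contributes less than any inverse power of $N$ to the expectations below. We call such terms negligible. Pointwise estimates are understood to hold on $\mathcal B$.

We first define the neurons that two steps will produce. Put $\lambda^\pm=(f'(b^R)\pm f'(b^I))/2$, $\kappa_m=\beta\overline{f_C(b_m^0)}$ and
$$\Gamma_b(v)=\mathbb E[D_b(\bar vd)\bar{\mathbf z}]=\lambda^+\bar v\,\mathbf q_1+\lambda^-v\,\mathbf q_2 .$$
For Network I, let $\Phi_b(v)=(\alpha\Gamma_b(v),D_b(\bar v\beta))$ and
$$(\mathbf A_m,\theta_m)=\Psi\big(\Phi_{b_m^0}(\kappa_m),\Phi_{b_m^0}(\chi_m)\big),\qquad \mathbf c_m=\alpha\mathbf A_m.\tag{5}$$
For Network II, let
$$\begin{gathered}P_k=\frac1{\sqrt M}\sum_m\bar\omega_{mk}\Gamma_{b_m^0}(\kappa_m),\qquad Q_k=\frac1{\sqrt M}\sum_m\bar\omega_{mk}\Gamma_{b_m^0}(\chi_m),\qquad\Psi_k=\Psi(P_k,Q_k),\\ \theta_m=\Psi\big(D_{b_m^0}(\bar\kappa_m\beta),D_{b_m^0}(\bar\chi_m\beta)\big),\qquad\mathbf c_m=\alpha\sum_k\omega_{mk}\Psi_k.\end{gathered}\tag{6}$$
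In both cases, set
$$Y_m=\mathbf c_m^{\mathsf T}\mathbf z+\theta_m,\qquad S_m=\operatorname{sgn}_CY_m,\qquad F(\mathbf v)=\frac12\mathbb E\Big|\sum_mv_mS_m-d\Big|^2 .$$
For $b=b_m^0$ we have
$$D_b(\bar\kappa_m\beta)=|\beta|^2\big((ff')(b^R)+i(ff')(b^I)\big).\tag{7}$$

In Network II, $P_k=g_{k1}\bar\beta\mathbf q_1+g_{k2}\beta\mathbf q_2$ and $Q_k=g_{k3}\mathbf q_1+g_{k4}\mathbf q_2$, where
$$\mathbf g_k=\frac1{\sqrt M}\sum_m\bar\omega_{mk}\big(\lambda^+f_C(b),\ \lambda^-\overline{f_C(b)},\ \lambda^+\bar\chi,\ \lambda^-\chi\big)\Big|_{(b,\chi)=(b_m^0,\chi_m)}.\tag{8}$$
These four functions of $(b,\chi)$ are linearly independent: vary $\chi$, and then use that $\lambda^-=0$ when $b^R=b^I$. Given all $(b_m^0,\chi_m)$, the $\mathbf g_k$ are independent circular Gaussian vectors. By Chebyshev's inequality, it is likely that their covariance has all its eigenvalues in $[c,C]$. In that case (A2) shows that $Q_k^R$ and $Q_k^I$ have mean square norm at least $cN^{-2}$. It is therefore likely that
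$$\|Q_k^R\|,\|Q_k^I\|\ge1/M,\qquad\|P_k\|,\|Q_k\|\le N^C\qquad(1\le k\le K).\tag{9}$$

**Lemma 1** *Assume (A1), and for Network II also (A2). It is likely that there is $n^\star\le T$ such that (i) holds and*
$$\mathcal E(\mathbf W^n)\le\min_{\|\mathbf v\|\le M}F(\mathbf v)+2N^{-2},\qquad n^\star\le n\le T.$$
*Gradient perturbations of norm at most $\eta^9$ are allowed.*

**Proof** *Samples and initial values.* All iterates will lie in the ball $\|\mathbf W\|\le\eta^{-13}$. On this ball and on $\mathcal B$, the error and gradient of one sample are bounded and Lipschitz in $\mathbf W$, with polynomial constants. The dimension of $\mathbf W$ is also polynomial, and it is likely that all samples lie in $\mathcal B$. Hoeffding's inequality on a net therefore makes it likely, for large $J$, that
$$|E-\mathcal E|+\|\nabla E-\nabla\mathcal E\|\le\eta^9\tag{10}$$
on the whole ball. We may thus use (2), with an error of at most $2\eta^9$.

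For $g\sim N(0,1)$ we have $\Pr(|(ff')(g)|<t)\le Ct$. Hence the following are likely:

- All $|b_m^0|,|\chi_m|,|\omega_{mk}|$ are at most $N$.
- $|ff'|\ge M^{-2}$ at both parts of every $b_m^0$.
- Both parts of every $\bar\chi_m\beta/|\beta|$ have modulus at least $M^{-2}$.

With (9), this shows that both parts of every second argument of $\Psi$ in (5) and (6) have norm at least $M^{-C}$. So $\Psi$ is $O_*(1)$-Lipschitz near these arguments. It is also positively homogeneous, of degree one in $P$ and degree zero in $Q$.

Since $\|\Psi(P,Q)^R\|\ge(1-s)\|P^R\|$, equation (7) gives
$$\|\mathbf c_m\|+|\theta_m^R|\ge M^{-C},\quad\text{and likewise}\quad\|\mathbf c_m\|+|\theta_m^I|\ge M^{-C}.\tag{11}$$

*The first two steps.* Put $\Lambda=\eta^{-6}$. Define the normalized hidden weights $\mathbf X$ and their ideal value $\mathbf X^\circ$ by
$$\begin{aligned}\text{I:}&\quad\mathbf X=(\mathbf a_m/\Lambda,\ b_m/\Lambda),&&\mathbf X^\circ=(\mathbf A_m,\ \theta_m),\\ \text{II:}&\quad\mathbf X=(\Lambda\mathbf w_k,\ \mathbf a_m/\Lambda^2,\ b_m/\Lambda),&&\mathbf X^\circ=(\alpha\Psi_k,\ \boldsymbol\omega_m,\ \theta_m).\end{aligned}$$

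At $n=0$ we have $U_m=b_m^0$ and $O=O_*(\eta^8)$. By (2), both $\Delta\mathbf v^1$ and $\mathbf v^1$ equal $\eta\boldsymbol\kappa+O_*(\eta^2)$. The hidden increments are
$$\begin{aligned}\text{I:}&\quad\Delta(\mathbf a_m,b_m)^1=\eta\big[\Phi_{b_m^0}(\chi_m)+O_*(\eta)\big],\\ \text{II:}&\quad\Delta(\mathbf a_m,b_m)^1=\eta\big[(0,D_{b_m^0}(\bar\chi_m\beta))+O_*(\eta)\big],\qquad\Lambda\Delta\mathbf w_k^1=\alpha\eta^7\big[Q_k+O_*(\eta)\big].\end{aligned}$$
At $n=1$, therefore, $U_m=b_m^0+O_*(\eta)$, $O=O_*(\eta)$ and
$$e_m=-\eta\big[D_{b_m^0}(\bar\kappa_md)+O_*(\eta)\big].$$
In Network II, also $\mathbf w_k^{\mathsf T}\mathbf z=O_*(\eta^{13})$. Substitution in (2) and (3) gives
$$\mathbf X^2=\mathbf X^\circ+O_*(\eta),\qquad\mathbf v^2=(2+s)\eta\boldsymbol\kappa+O_*(\eta^2).\tag{12}$$
For $\mathbf v^2$ we used the following inequality for real vectors:
$$\Big\|\,\|P\|\frac Q{\|Q\|}-Q\Big\|\le\|P-Q\|.\tag{13}$$

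*Saturation.* If $\theta$ is real and $\|\mathbf c\|+|\theta|\ge a$, then
$$\Pr\big(\mathcal B\cap\{|\operatorname{Re}(\mathbf c^{\mathsf T}\mathbf z)+\theta|\le t\}\big)\le8N^3t/a.\tag{14}$$
When $\|\mathbf c\|\ge a/(4N^2)$, this follows from the density bound in (A1). Otherwise the affine function has modulus at least $a/2$ on $\mathcal B$.

We prove by induction that
$$\|\mathbf X^n-\mathbf X^\circ\|\le\sqrt\eta,\qquad\|\mathbf v^n\|\le M^2\qquad(2\le n\le T).\tag{15}$$
The case $n=2$ is (12). Suppose that (15) holds up to step $n$. Since $|\Lambda f(t/\Lambda)-t|\le t^2/\Lambda$, we have $U_m/\Lambda=\tilde Y_m+O_*(\eta^6)$. Here $\tilde Y_m$ is affine in $\mathbf z$, its coefficients are $O_*(1)$-Lipschitz in $\mathbf X$, and it equals $Y_m$ at $\mathbf X^\circ$.

By (11) and (14), both parts of $U_m$ exceed $\eta^{-3}$ in modulus outside an event of probability $O_*(\eta^3)$. Thus $\mathbb E|e_m|=O_*(\eta^3)$. As $\|\Psi(P,Q)\|\le2\|P\|$, equations (2) and (3) give
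$$\|\mathbf X^{n+1}-\mathbf X^n\|=O_*(\eta^2).$$
Summing over at most $M^3/\eta$ steps proves the first bound in (15) at step $n+1$. Two more applications of (14) give
$$\mathbb E|H_m^n-S_m|=O_*(\sqrt\eta),\qquad\mathbb E|H_m^{n+1}-H_m^n|=O_*(\eta^2).\tag{16}$$

Let $\mathbf p^n$ be the gradient actually used for $\mathbf v$, and write $\mathcal E^n=\mathcal E(\mathbf W^n)$. By (3),
$$\operatorname{Re}\langle\mathbf p^n,\Delta\mathbf v^{n+1}\rangle\le-(1-s)\eta\|\mathbf p^n\|^2,\qquad\|\Delta\mathbf v^{n+1}\|\le2\eta\|\mathbf p^n\|=O_*(\eta).$$
The error is quadratic in $\mathbf v$, and (16) controls the effect of the hidden update. Hence
$$\mathcal E^{n+1}\le\mathcal E^n-(1-s)\eta\|\mathbf p^n\|^2+O_*(\eta^2).\tag{17}$$
By (A1), $\mathcal E^2\le2N^2$, so $\eta\sum_{k=2}^n\|\mathbf p^k\|^2\le CN^2$. The Cauchy–Schwarz inequality gives $\eta\sum_{k=2}^n\|\mathbf p^k\|\le CNM^{3/2}$. This proves the second bound in (15) and completes the induction.

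*Convergence.* Let $\mathbf v^\star$ minimize $F$ on $\|\mathbf v\|\le M$, and put
$$G_n=\mathcal E^n-F(\mathbf v^\star),\qquad\ell_n=2M+2\eta\sum_{2\le k<n}\|\mathbf p^k\|.$$
Then $\|\mathbf v^n-\mathbf v^\star\|\le\ell_n\le M^2$. Convexity in $\mathbf v$ and (16) give $G_n\le\ell_n\|\mathbf p^n\|+O_*(\sqrt\eta)$.

As long as $G_n>N^{-2}$, we thus have $\|\mathbf p^n\|\ge G_n/(2\ell_n)\ge M^{-3}$, and the remainder in (17) can be absorbed. With $a=(1-s)/8$,
$$G_{n+1}\le G_n-4a\eta\|\mathbf p^n\|^2\le G_n\Big(1-a\frac{\ell_{n+1}-\ell_n}{\ell_n}\Big)\le G_n\Big(\frac{\ell_n}{\ell_{n+1}}\Big)^a .$$
So $G_n\ell_n^a$ does not increase, which gives $\ell_n\le2M(2N^4)^{1/a}$. Each such step therefore lowers $G_n$ by at least $\eta M^{-2}N^{-C}$, with $C$ depending only on $s$.

Since $T=M^3/\eta$ and $G_2\le2N^2$, for large $M$ there is a first $n^\star\in[2,T]$ with $G_{n^\star}\le N^{-2}$. By (17), $G_n\le2N^{-2}$ from then until $T$. By (10), conclusion (i) holds for $2\le n<n^\star$.

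*Monotonicity of the first two steps.* For $n\le2$,
$$\mathcal E^n=\tfrac12\mathbb E|d|^2-\operatorname{Re}\mathbb E[\bar dO^n]+O_*(\eta^2).$$
Let $\Sigma=|\beta|^2\sum_m|f_C(b_m^0)|^2$. It is likely that $\Sigma\ge cMN^{-2}$. The correlation $\operatorname{Re}\mathbb E[\bar dO^n]$ is $O_*(\eta^8)$ for $n=0$, and $\eta\Sigma+O_*(\eta^2)$ for $n=1$. By (12) and (16), for $n=2$ it is
$$(2+s)\eta\sum_m\operatorname{Re}\mathbb E[\bar d\kappa_mS_m]+O_*(\eta^{3/2}).$$

It is likely that all but $CMN^{-6}$ neurons have $|ff'|\ge N^{-6}$ at both parts of $b_m^0$. For these neurons, (5)–(7) show that each part of $\theta_m$ has the sign of the same part of $b_m^0$ and modulus at least $cN^{-8}$, while $\|\mathbf c_m\|\le\alpha KN^C$. Hence $S_m=\operatorname{sgn}_Cb_m^0$ on $\mathcal B$. Up to a negligible error, such a neuron contributes at least $|\beta|^2|f_C(b_m^0)|^2$ to the sum.

Every other neuron contributes at least $-2N^2$. The correlation at $n=2$ is therefore at least $\frac32\eta\Sigma$. Together with (10), this proves (i) for $n=0,1$. □

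It remains to find out what the $S_m$ can approximate. Let $\xi$ be a real linear form with $|\xi|\le2N^2$ on $\mathcal B$. Call $\xi$ *resolved* if, for every $t\in r\mathbb Z$ with $|t|\le3N^2$, there are $m$ and $a>0$ such that
$$|aY_m^R-(\xi-t)|\le r\quad\text{and}\quad Y_m^I>0\qquad\text{on }\mathcal B.\tag{18}$$

**Lemma 2** *Let $\xi$ be resolved. Let $\varphi:[-2N^2,2N^2]\to\mathbb C$ be $\Theta$-Lipschitz and bounded by $\Theta$. Then there is $\mathbf v$ with $\|\mathbf v\|\le C\Theta N^2$ such that $|\sum_mv_mS_m-\varphi(\xi)|\le4\Theta r$ on $\mathcal B$.*

**Proof** The neuron for $t=-3N^2$ equals the constant $1+i$. For the neuron belonging to any other $t$, the function $(S_m+1-i)/2$ takes values in $[0,1]$ and equals $\mathbf 1_{\xi>t}$ unless $|\xi-t|\le r$. Substitute these functions in
$$\varphi(-2N^2)+\sum_{t\in r\mathbb Z\cap(-2N^2,2N^2]}\big(\varphi(t)-\varphi(t-r)\big)\mathbf 1_{\xi>t}.$$
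This sum is within $\Theta r$ of $\varphi(\xi)$. At each point, the substitution changes at most three terms, each by at most $\Theta r$. □

**Lemma 3** *Consider Network I on problem (4). For fixed $0<\vartheta<\pi/4$ and $1\le\varrho<1+s$, it is likely that $\xi_{\vartheta,\varrho}$ is resolved.*

**Proof** The cosine in (4) has conditional mean $e^{-1/2}\cos(L\xi_{\pi/6,\rho})$, which is even in $\mathbf z$. Hence $\mathbf q_1=\mathbf q_2=\mathbf u$ and $\Gamma_b(v)=D_b(\bar v)\mathbf u$. Also, $\beta-(1+i)$ is negligible.

Put $\mathbf e=e^{i\vartheta}\mathbf u$. Since $\mathbf u^{\mathsf T}\mathbf u$ is purely imaginary, $\|\mathbf e^R\|^2\ge(1-\sin2\vartheta)/2>0$.

For each $t$ we construct initial values $(b,\chi)$ that satisfy (18). Let
$$\mu(k)=i+\frac{\alpha k}{|\beta|^2\cos\vartheta},\qquad h_0=\sqrt{1-\tan\vartheta}.$$
For bounded real $k,k'$, define $b$ and $\chi$ by $f_C(b)=h_0\mu(k)$ and $\chi=\beta\overline{\mu(k')}$. Then $\kappa=h_0\beta\overline{\mu(k)}$, $f'(b^R)=1+O(\alpha^2)$ and $f'(b^I)=\tan\vartheta$. For $j\in\{k,k'\}$ we have $\bar\beta\mu(j)=1+i+O(\alpha)$, and so
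$$\Phi_b\big(\beta\overline{\mu(j)}\big)=\frac\alpha{\cos\vartheta}\Big[\big(\mathbf e,\ j+ic_0/\alpha\big)+O(\alpha)\Big],\qquad c_0=|\beta|^2\sin\vartheta .$$
Write the vector $(\mathbf A,\theta)$ of (5) as $(h_0\alpha/\cos\vartheta)Z$. By (3) and (13),
$$\begin{aligned}Z^R&=(\mathbf e^R,k)+\tau(k)(\mathbf e^R,k')+O(\alpha),\qquad\tau(k)=s\frac{\|(\mathbf e^R,k)\|}{\|(\mathbf e^R,k')\|},\\ Z^I&=(1+s)(\mathbf e^I,c_0/\alpha)+O(\alpha).\end{aligned}$$
The two momentum factors thus give $\mathbf e^R$ and $\mathbf e^I$ the gains $1+\tau(k)$ and $1+s$. To make their ratio $\varrho$, set
$$\tau_0=\frac{1+s}\varrho-1\in(0,s],\qquad k'=\frac{\|\mathbf e^R\|}{\tau_0}\sqrt{\frac{s^2-\tau_0^2}{1-s^2}},\qquad k_0=-\tau_0k'.$$
Direct substitution gives $\tau(k_0)=\tau_0$. The function $k+\tau(k)k'$ therefore vanishes at $k_0$, and its derivative is at least $1-s$. By the intermediate value theorem, some $k=k_0+O(\alpha N^2)$ makes the last entry of $Z^R$ exactly $-\alpha(1+\tau_0)t$.

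For this $k$, the first $L$ entries of $Z$ are $(1+\tau_0)(\mathbf e^R+i\varrho\mathbf e^I)+O(\alpha N^2)$. Hence
$$Y^R=\frac{h_0\alpha^2(1+\tau_0)}{\cos\vartheta}\big(\xi_{\vartheta,\varrho}-t+O(\alpha N^4)\big),\qquad Y^I\ge c .$$

Both parts of $\Phi_b(\chi)$ have norm at least $c\alpha$. Moving $(b,\chi)$ by at most $\alpha^4$ therefore changes $Y$ by $O(\alpha^3)$, and (18) holds throughout this ball. Its center lies in a fixed compact set, so the ball has Gaussian probability at least $c\alpha^{16}$. If $M\ge\alpha^{-17}$, it is likely that for every grid point $t$ some neuron starts in the corresponding ball. □

**Lemma 4** *Consider Network II under (A1) and (A2). It is likely that all forms $\operatorname{Re}(\mathbf c^{\mathsf T}\mathbf z)$ with $\mathbf c=a_1\mathbf u+a_2\bar{\mathbf u}$ and $|a_1|,|a_2|\le1$ are resolved.*

**Proof** After multiplying $\mathbf u$ by a number of modulus one, we may assume that $\mu=\mathbf u^{\mathsf T}\mathbf u\ge1/N$. Put $\mathbf u'=e^{i\pi/4}\mathbf u$. The two parts of $\mathbf u$ have squared norms $(1\pm\mu)/2$, and both parts of $\mathbf u'$ have squared norm $1/2$. Hence
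$$\begin{aligned}\Psi(\mathbf u',\mathbf u')&=(1+s)\mathbf u',\\ \Psi(\mathbf u,\mathbf u')&=\mathbf u+\frac s2\big(\sqrt{1+\mu}+\sqrt{1-\mu}\big)\mathbf u'+\frac s2\big(\sqrt{1+\mu}-\sqrt{1-\mu}\big)\overline{\mathbf u'}.\end{aligned}\tag{19}$$
The last coefficient is at least $s/(2N)$.

By (A1) and (A2), each of the pairs $N^{-2}(\mathbf u',\mathbf u')$ and $N^{-2}(\mathbf u,\mathbf u')$ is the value of $(P_k,Q_k)$ at some $\mathbf g_k$ of norm at most 2. The ball of radius $K^{-1/9}$ about either point has probability at least $cK^{-8/9}$. So it is likely that both balls contain one of the vectors (8).

Let $\Xi$ be the matrix with columns $\Psi_k$. By (19), every $\mathbf c$ in the lemma then satisfies
$$\|\mathbf c-N^4\Xi\boldsymbol\omega\|\le N^CK^{-1/9}\quad\text{for some }\|\boldsymbol\omega\|\le1.\tag{20}$$
The columns of $\Xi$ lie in the span of $\mathbf q_1,\mathbf q_2,\bar{\mathbf q}_1,\bar{\mathbf q}_2$. Thus $\Xi=\Xi\Pi$ for an orthogonal projection $\Pi$ of rank four. By (9), $\|\Xi\|\le\sqrt KN^C$.

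Since $\Xi$ depends on the initial weights, we next prove a statement that is uniform in $\Pi$ and $\boldsymbol\omega$. For fixed $\Pi$ and $\|\boldsymbol\omega\|\le1$,
$$\Pr\big(\|\Pi(\boldsymbol\omega_m-\boldsymbol\omega)\|\le\alpha\big)\ge c\alpha^8 .$$
Given $b_m^0$, with probability $1/4$ both parts of $\bar\chi_m\beta$ have the same signs as those of $b_m^0$. In that case $\theta_m$ is $1+s$ times (7). So $\theta_m$, which is independent of $\boldsymbol\omega_m$, has density at least $cN^{-4}$ on $\{|\theta|\le cN^{-2}\}$.

For a grid point $t$, put $\theta(t)=\alpha N^{-4}(-t+3N^2i)$. Each neuron independently satisfies both
$$\|\Pi(\boldsymbol\omega_m-\boldsymbol\omega)\|\le\alpha\quad\text{and}\quad|\theta_m-\theta(t)|\le\alpha^2$$
with probability at least $\alpha^{13}$. The pairs $(\Pi,\boldsymbol\omega)$ have an $\alpha$-net of size $(C/\alpha)^{10K}$. Take $M\ge\alpha^{-15}$, apply a union bound over the net and the grid, and use $\|\boldsymbol\omega_m\|\le N\sqrt K$. It is then likely that, for all $\Pi,\boldsymbol\omega,t$, some $m$ satisfies
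$$\|\Pi(\boldsymbol\omega_m-\boldsymbol\omega)\|\le\alpha K^2,\qquad|\theta_m-\theta(t)|\le\alpha^2 .$$
Combining this with (20) gives
$$N^4\alpha^{-1}Y_m=\mathbf c^{\mathsf T}\mathbf z-t+3N^2i+O\big(N^CK^{-1/9}+\alpha K^3N^C\big).$$
Choosing $K$ large and then $\alpha$ small yields (18). □

**Proof of Theorem 1.** *(i) and (ii).* Problem (4) satisfies (A1) with $N=L$, and
$$d^\star=1+i+2\cos(\pi/12)\,\xi_{\pi/12,1}-\xi_{\pi/6,1}+e^{-1/2}\cos(L\xi_{\pi/6,\rho}).$$
By Lemma 3, it is likely that these three forms are resolved. For small $r$, Lemma 2 gives $\mathbf v$ with $\|\mathbf v\|\le M$ and $|\sum_mv_mS_m-d^\star|\le N^{-3}$ on $\mathcal B$. Every predictor satisfies
$$\mathbb E|O-d|^2=\mathbb E|O-d^\star|^2+\mathbb E|d^\star-d|^2 .$$
Lemma 1 now gives both conclusions.

*Reduction by invariance.* Write $Lu_l^2=i\epsilon_l$, so that $\boldsymbol\epsilon$ is uniform on $\{\pm1\}^L$. Put $\zeta_l=\sqrt Le^{-i\pi/4}u_lz_l$. The multipliers lie in $\{\pm1,\pm i\}$, so an invariant method has the same law of excess error on $(\boldsymbol\zeta,d)$ as on $(\mathbf z,d)$. The vector $\boldsymbol\zeta$ is standard, and
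$$u_lz_l=\frac{e^{i\pi/4}\zeta_l}{\sqrt L},\qquad u_l\bar z_l=\epsilon_l\frac{e^{i\pi/4}\bar\zeta_l}{\sqrt L},\qquad\mathbf x+i\rho\mathbf y=\frac{1+\rho}2\mathbf z+\frac{1-\rho}2\bar{\mathbf z}.$$
Problem (4) therefore becomes
$$d=d_0(\boldsymbol\zeta)+\cos\phi,\qquad\phi=\phi_{\boldsymbol\epsilon}+\nu\bmod2\pi,\qquad\phi_{\boldsymbol\epsilon}=\ell(\boldsymbol\zeta)+\gamma\sum_l\epsilon_lg_l.\tag{21}$$
Here $\gamma=(\rho-1)\sqrt L/2$, and the $g_l=-\operatorname{Re}(e^{5\pi i/12}\bar\zeta_l)$ are independent $N(0,1)$ variables. The affine function $d_0$ and the real linear form $\ell$ do not depend on $\mathbf u$. The standard deviation of $\ell$ is $L(1+\rho)/2$.

*(iii).* Let $\mathbb P_0$ be the law of $(\boldsymbol\zeta,\phi)$ in which $\phi$ is uniform and independent of $\boldsymbol\zeta$. Relative to $\mathbb P_0$, the law $\mathbb P_{\boldsymbol\epsilon}$ of (21) has density $1+r_{\boldsymbol\epsilon}$, where
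$$r_{\boldsymbol\epsilon}=\sum_{k\ne0}e^{-k^2/2}e^{ik(\phi-\phi_{\boldsymbol\epsilon})}.$$
If $\boldsymbol\epsilon$ and $\boldsymbol\epsilon'$ differ in $h$ places, then
$$\mathbb E_0[r_{\boldsymbol\epsilon}r_{\boldsymbol\epsilon'}]=\sum_{k\ne0}e^{-k^2-2k^2\gamma^2h}\le0.8\,e^{-2\gamma^2h}.$$
This nonnegative Gram matrix has row sums at most $0.8(1+e^{-2\gamma^2})^L\le1$, so its operator norm is at most one. Applying this to each component of a query $\mathbf G$ gives
$$2^{-L}\sum_{\boldsymbol\epsilon}\|\mathbb E_{\boldsymbol\epsilon}\mathbf G-\mathbb E_0\mathbf G\|^2\le2^{-L}B^2 .$$
Under $\mathbb P_0$, the queries do not depend on $\boldsymbol\epsilon$. By the chain rule, the relative entropy of the run under $\mathbb P_0$ with respect to the run under $\mathbb P_{\boldsymbol\epsilon}$ has average at most $T'2^{-L}B^2/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $(B/\sigma)\sqrt{T'2^{-L}}$.

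For $\boldsymbol\epsilon\ne\boldsymbol\epsilon'$, the centered Gaussian variables $\phi_{\boldsymbol\epsilon}$, $\phi_{\boldsymbol\epsilon'}$ and $\phi_{\boldsymbol\epsilon}\pm\phi_{\boldsymbol\epsilon'}$ all have variance at least $cL$. Hence
$$\mathbb E|d^\star_{\boldsymbol\epsilon}-d^\star_{\boldsymbol\epsilon'}|^2=e^{-1}\mathbb E(\cos\phi_{\boldsymbol\epsilon}-\cos\phi_{\boldsymbol\epsilon'})^2=e^{-1}+o(1)>\tfrac13 .$$
By the triangle inequality, a predictor has excess error at most $1/12$ for at most one $\boldsymbol\epsilon$. The run under $\mathbb P_0$ thus succeeds with probability at most $2^{-L}$, and (iii) follows.

*(iv).* We convert each pair $(\mathbf t,y)$ of (A3) into a sample. Draw $g_l$ from $N(0,1)$ conditioned on $\gamma g_l\equiv t_l\pmod{2\pi}$. This is a one-dimensional discrete Gaussian, which can be sampled efficiently to exponential accuracy. For an unconditioned Gaussian, $\gamma g_l\bmod2\pi$ is within $Ce^{-\gamma^2/2}$ of uniform in total variation. So the $g_l$ produced are exponentially close to independent $N(0,1)$ variables.

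Complete them to $\boldsymbol\zeta$ with independent Gaussians, and set $d=d_0(\boldsymbol\zeta)+\cos(\ell(\boldsymbol\zeta)+y)$. Up to exponentially small distance, this turns the two distributions in (A3) into $\mathbb P_{\boldsymbol\epsilon}$ and $\mathbb P_0$.

Train the method on such samples. Project $O-d_0$ onto $[-1,1]$, which cannot increase $|O-d|$, and estimate $\mathbb E|O-d|^2$ from $L$ fresh samples. Under $\mathbb P_0$ this mean is at least $1/2$. Under $\mathbb P_{\boldsymbol\epsilon}$, success makes it at most
$$\frac12-\frac1{2e}+\frac1{12}+o(1)<0.41 .$$
Accept if the estimate is below $0.45$. By Hoeffding's inequality, the advantage of this test is at least the success probability minus $e^{-cL}$. Assumption (A3) gives (iv). □

**Proof of Theorem 2.** On $\mathcal B$, the pair $(\mathbf u^{\mathsf T}\mathbf z,\bar{\mathbf u}^{\mathsf T}\mathbf z)$ lies in the cube $[-N^2,N^2]^4\subset\mathbb R^4$. Multiply $\psi$ by a Lipschitz cutoff that equals one on this cube and vanishes outside the doubled cube. Extend the product periodically, with period $4N^2$.

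A Fejér mean of degree $N^C$ approximates this function uniformly within $N^{-3}$. It has $N^C$ terms, each with coefficient at most $N$ in modulus. Each term is an $N^C$-Lipschitz function of one of the forms in Lemma 4. For small $r$, Lemma 2 therefore gives $\mathbf v$ with $\|\mathbf v\|\le N^C\le M$ and
$$\Big|\sum_mv_mS_m-\psi(\mathbf u^{\mathsf T}\mathbf z,\bar{\mathbf u}^{\mathsf T}\mathbf z)\Big|\le2N^{-3}\quad\text{on }\mathcal B.$$
Since $\mathbb E|\psi-d|\le2N$, it follows that $F(\mathbf v)\le\frac12\mathbb E|\psi-d|^2+CN^{-2}$. The event in Lemma 4 does not depend on $\psi$, so Lemma 1 completes the proof. □
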